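# On Ensembles of Weak Attributes: A Sharp Threshold for Ruzsa–Szemerédi Hypergraphs of Uniformity at Least Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many decisions can be told apart by intersecting the generalized decisions of $m$ attributes with $n$ values each, when every attribute alone is almost useless. Equivalently, we ask how many induced matchings of size $cn$ can make up an $m$-partite $m$-uniform hypergraph with parts of size $n$. For every fixed $m\ge3$, the answer is $n^{m-1-o(1)}$ if $c<1-1/m$ is fixed, and at most a constant if $c>1-1/m$. It follows that, for $m\ge 3$, one-pass approximation of hitting sets, packings and decision reducts within a fixed ratio below $2-1/m$ needs $N^{m-o(1)}$ bits for sets of size at most $m$ over $N$ elements. We also prove an approximate version of the Dell–van Melkebeek compression bound for $m\ge3$, assuming $\mathrm{coNP}\not\subseteq\mathrm{NP/poly}$.

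**Keywords:** Rough sets · Generalized decision functions · Induced matchings · Data streams · Kernelization

## 1 Introduction

A generalized decision lists the decisions that remain possible when some attributes of an object are known. Ślęzak [1,2] proposed to intersect several such lists, so that imprecise subsets of attributes recover the original decision together. We study the limits of this idea. Can attributes that say almost nothing about the decision identify it without error, and among how many decisions?

Made precise, this is the hypergraph version of the problem of Ruzsa and Szemerédi [3] on induced matchings of linear size. Graphs correspond to two attributes. There the number of matchings is bounded above a threshold density [4]. Below the threshold, the published constructions give $n^{\Omega(1/\log\log n)}$ matchings [5,6], the upper bounds are only slightly below $n$, and closing the gap is posed as an open problem in [4,7]. Nearly complete graphs are known for matchings of size $n^{1-o(1)}$ [8]. For hypergraphs of fixed uniformity, we know of no published construction with polynomially many induced matchings of linear size.

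We determine the answer for every number $m\ge3$ of attributes, up to a factor $n^{o(1)}$ and except at the threshold itself. One construction attains both the best possible density and the best possible exponent. It does not apply to $m=2$.

Section 2 states the main theorem and proves its upper bounds. Sections 3–5 contain the construction. Sections 6 and 7 derive lower bounds for finding small decision reducts in data streams and for compressing decision systems. Section 8 lists the remaining questions.

## 2 Ensembles of Weak Attributes

Let $\mathbb A=(U,A\cup\{d\})$ be a decision system. For $B\subseteq A$, let $[u]_B$ be the set of objects that agree with $u$ on $B$. Put $\partial_B(u)=\{d(u'):u'\in[u]_B\}$, and write $\partial_a$ for $\partial_{\{a\}}$.

**Definition 1.** *Let $A=\{a_0,\dots,a_{m-1}\}$, where each attribute has at most $n$ values. We call $\mathbb A$ an $(m,n,c)$-system if:*

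1. *each decision class has at least $cn$ objects, and any two of them differ on every attribute;*
2. *$\bigcap_{i=0}^{m-1}\partial_{a_i}(u)=\{d(u)\}$ for each $u\in U$.*

*By $K_m(n,c)$ we denote the largest number of decision classes in such a system.*

Let us treat attribute values as vertices of $m$ disjoint parts, and objects as edges. Condition 1 says that the decision classes are matchings. Condition 2 says that they are *induced*: no edge of one class lies within the vertex set of another. Hence $(m,n,c)$-systems are exactly the $m$-partite Ruzsa–Szemerédi hypergraphs.

Condition 1 also makes the attributes weak. We use the measure $g_\partial(B)=\frac1{|U|}\sum_u|\partial_B(u)|^{-1}$ from [1].

**Proposition 1.** *In an $(m,n,c)$-system with $K$ decisions, $g_\partial(\emptyset)=1/K$ and $g_\partial(\{a_i\})\le1/(cK)$. No classifier based on $a_i$ alone is correct on more than a fraction $1/(cK)$ of the objects.*

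*Proof.* All decisions within $[u]_{\{a_i\}}$ are different. Thus each of the at most $n$ indiscernibility classes contributes $1$ to the sum defining $g_\partial$, and contains at most one correctly classified object. Finally, $|U|\ge cnK$. ∎

The next bound adapts the counting argument used for graphs in [4].

**Proposition 2.** *Let $m\ge2$. Then $K_m(n,c)\le n^{m-1}/c$. If $c>1-1/m$, then $K_m(n,c)\le1/(mc-m+1)$.*

*Proof.* Different objects have different vectors of values, so $cnK\le n^m$.

For the second bound, delete objects until every class has exactly $r=\lceil cn\rceil$ of them. This preserves Definition 1. For each $u$, every decision other than $d(u)$ is missing from some $\partial_{a_i}(u)$. Therefore
$$\sum_i|\partial_{a_i}(u)|\le(m-1)K+1.$$
On the other hand, $|\partial_{a_i}(u)|=|[u]_{\{a_i\}}|$. By the Cauchy–Schwarz inequality, its average over $u$ is at least $Kr/n\ge cK$. Hence $mcK\le(m-1)K+1$. ∎

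Our main result shows that these are essentially the only obstacles.

**Theorem 1.** *For every fixed $m\ge3$ and $0<c<1-1/m$,*
$$K_m(n,c)=n^{m-1-o(1)}.$$

The corresponding systems have $n^{m-o(1)}$ objects. For example, three attributes can identify one of $n^{2-o(1)}$ decisions without error, although none of them predicts the decision $1.51$ times better than a blind guess.

If $1-1/(m-1)<c<1-1/m$ and $n$ is large, then Proposition 2 shows that no attribute can be dropped. The singletons $\{a_i\}$ then form an ensemble of complementary embedded $\partial$-decision reducts in the sense of [1].

## 3 Decisions as Sums of Shares

Decisions will be integer vectors. For each decision we generate a random object, whose attributes hold additive shares of that vector. The distribution of each single share will not depend on the decision.

Fix $m\ge3$, a real $\eta\in(0,1)$ and an integer $p\ge7$. Let $\ell$ be large. Put
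$$I=\{1,\dots,m-1\}\times\{1,\dots,\ell\},\qquad L=|I|,\qquad \sigma=\lceil112m^3p^4/\eta\rceil.$$
Choose an integer $J$ with $\sigma\le L2^{-J}<2\sigma$, and put $\lambda=4\cdot2^{-J}$. Then $\lambda L<8\sigma$. For large $\ell$ we also have $\lambda\le1/2$ and $2^J\ge m$.

Following Behrend [9], we place the decisions on a sphere.

**Proposition 3.** *There is a set $W\subseteq\{0,\dots,p-1\}^I$ with $|W|\ge p^L/(2p^3L^26^L)$ such that $\sum_tw_t$ is constant on $W$ and*
$$\langle w-v,w\rangle\ge L/2\qquad\text{for all distinct }v,w\in W.$$

*Proof.* The number of $z\in\mathbb Z^I$ with $\|z\|_1\le L$ is at most $\sum_{z\in\mathbb Z^I}2^{L-\|z\|_1}=6^L$. Take a prime $P$ with $6^L<P\le2\cdot6^L$. Choose residues $e_t$ modulo $P$, one at a time, so that $\sum_te_tz_t\not\equiv0$ for each such $z\ne0$. This is possible, since $z$ forbids just one residue, at its last nonzero coordinate.

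Let $W$ be a largest set on which the triple
$$\Big(\sum_te_tw_t\bmod P,\ \ \sum_tw_t,\ \ \sum_tw_t^2\Big)$$
is constant. The triple has at most $Pp^3L^2$ values. For distinct $v,w\in W$,
$$2\langle w-v,w\rangle=\|w-v\|_2^2\ge\|w-v\|_1>L.\qquad∎$$

The next observation is Example 2.6 of Puccetti, Rigo, Wang and Wang [10]. It is the reason why we need three attributes: two real random variables with given distributions can have at most one constant sum.

**Proposition 4.** *Let $\Pr(Z=k)=2^{-k-1}$ for $k\ge0$, and let $F$ be an independent fair bit. For $b\in\{0,1\}$ define*
$$(Y^0,Y^1,Y^2)=\begin{cases}(-2^{Z+1},\,2^Z,\,2^Z)&\text{if }b=0,\\(-2^{Z+1},\,2^{Z+1},\,1)&\text{if }b=1,\ F=0,\\(-2^{Z+1},\,1,\,2^{Z+1})&\text{if }b=1,\ F=1.\end{cases}$$
*Then $Y^0+Y^1+Y^2=b$, and the distribution of each $Y^i$ does not depend on $b$.*

*Proof.* The sums are immediate. For $i=1,2$ and either $b$, we have $\Pr(Y^i=2^k)=2^{-k-1}$ for all $k\ge0$. ∎

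Let us truncate these variables. Put $X^0=\max(Y^0,-2^{J+1})$. For $i=1,2$, put $X^i=Y^i$ if $Y^i<2^J$, and $X^i=1$ otherwise. The distribution of each $X^i$ still does not depend on $b$. Direct summation gives $\mathbb E(X^i)^2\le6\cdot2^J$.

We say that a *failure* occurs if $\max(Y^1,Y^2)\ge2^J$. Its probability is $2^{-J}$ for $b=0$ and $2^{1-J}$ for $b=1$. If there is no failure, then $X^i=Y^i$ for all $i$. If there is a failure, then $X^1=X^2=1$. Thus a failure looks to attributes $1$ and $2$ like their most common outcome.

**Definition 2.** *The experiment for a decision $w\in W$ is as follows.*

1. *Choose $y_0\in\{0,\dots,p-1\}^\ell$ uniformly.*
2. *For each $t=(j,k)\in I$, define $y_j(k)\in\{0,\dots,p-1\}$ and $b_t\in\{0,1\}$ by $y_0(k)+w_t=y_j(k)+pb_t$.*
3. *For each $t$, use fresh independent $Z_t,F_t$ to generate $(X^0_t,X^1_t,X^2_t)$ for the bit $b_t$. Let $S\subseteq I$ be the set of coordinates with a failure.*

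*Put $X^i=0$ for $i\ge3$. The view of attribute $i$ is the pair $(y_i,X^i)$. Its share $s_i\in\mathbb Z^I$ is given, for $t=(j,k)$, by*
$$s_{i,t}=pX^i_t+\begin{cases}-y_0(k)&\text{if }i=0,\\ y_j(k)&\text{if }i=j,\\0&\text{otherwise.}\end{cases}$$

Note that $s_i$ is a function of the view of attribute $i$.

**Proposition 5.** *The experiment has the following properties.*

1. *The distribution of each view does not depend on $w$.*
2. *$\sum_is_{i,t}=w_t$ for every $t\notin S$.*
3. *$\sum_i\mathbb E\,s_{i,t}$ is the same for all $t$.*
4. *$\operatorname{Var}\langle v,s_i\rangle\le7p^4L^2/\sigma$ for all $v\in W$.*
5. *Conditionally on the view of an attribute $i\ge1$, the events $t\in S$ are independent and have probabilities at most $\lambda$.*

*Proof.* Given $y_0$, the variables $X^i_t$, $t\in I$, are independent, and their common distribution depends on neither $y_0$ nor $w$. The vector $y_i$ is a bijective image of $y_0$. So $y_i$ is uniform and independent of $X^i$. This gives claims 1 and 3.

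For $t=(j,k)\notin S$, the shares add up to $y_j(k)-y_0(k)+pb_t=w_t$. This is claim 2.

The vector $y_i$ contributes at most $mLp^4$ to the variance, and $X^i$ contributes at most $6Lp^42^J$. Claim 4 follows from $m\le2^J\le L/\sigma$.

For fixed $w$, a view determines $y_0$ and all bits $b_t$. The coordinates therefore remain independent after conditioning. For $i\ge3$, a failure has probability at most $2^{1-J}$. For $i=1,2$, it is impossible unless $X^i_t=1$. As $\Pr(X^i_t=1)\ge1/2$, its conditional probability is at most $2^{2-J}=\lambda$. ∎

## 4 Flags and Patterns

The set $S$ has bounded expected size. Nevertheless, it separates $w$ from all other decisions, apart from those which some attribute can reject on its own.

**Definition 3.** *Attribute $i$ flags a decision $v\in W$ if*
$$|\langle v,s_i\rangle-\langle v,\mathbb E\,s_i\rangle|\ge L/(4m).$$

By Proposition 5(1), this depends only on $v$ and the view.

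**Proposition 6.** *In the experiment for $w$, the probability that some attribute flags $w$ is at most $\eta$. If no attribute flags $w$, then every $v\in W\setminus\{w\}$ that agrees with $w$ on $S$ is flagged by some attribute.*

*Proof.* By Chebyshev's inequality and Proposition 5(4), each attribute flags $w$ with probability at most $112m^2p^4/\sigma\le\eta/m$.

Suppose that neither $w$ nor $v$ is flagged. The two vectors have equal sums of coordinates, so Proposition 5(3) gives $\sum_i\langle w-v,\mathbb E\,s_i\rangle=0$. Hence
$$\sum_i\langle w-v,s_i\rangle<2m\cdot\frac L{4m}=\frac L2.$$
If $w-v$ vanishes on $S$, then Proposition 5(2) shows that the left side equals $\langle w-v,w\rangle$. This contradicts Proposition 3. ∎

It remains to reject the decisions that differ from $w$ on $S$. We give the restriction of $w$ to $S$ to every attribute except attribute $0$, and we hide it among random decoys. A similar use of decoys appears in the shuffle model of privacy [11]. The resulting functions resemble distributed point functions [12].

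**Definition 4.** *A pattern is a partial function from $I$ to $\{0,\dots,p-1\}$, together with a weight in $\mathbb Z_m$. A decision matches a pattern if it extends this function. Under the distribution $\nu$, each coordinate is specified independently with probability $\lambda$, and all specified values and the weight are independent and uniform.*

Put $\Lambda=me^{8\sigma(p+2)}$. Fix an integer $M$ such that
$$\Lambda/(M+1)\le\eta^2\qquad\text{and}\qquad(1-e^{-16\sigma})^M\le\eta.$$
Note that $M$ does not depend on $\ell$.

We extend the experiment for $w$ by drawing $M$ independent *decoys* from $\nu$. Attribute $0$ receives their list. Attribute $i\ge1$ receives the same list with one more pattern, inserted at an independent uniform position. That pattern is the restriction of $w$ to $S$, with weight $i$.

The *state* of an attribute consists of its view and its list. Let $\mu^w_i$ be the distribution of the state of attribute $i$.

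**Proposition 7.** *There are distributions $\mu_i$, not depending on $w$, such that each $\mu^w_i$ is within total variation distance $\eta$ of $\mu_i$.*

*Proof.* Let $\mu_i$ be the product of the distribution of the view with $\nu^M$ for $i=0$, and with $\nu^{M+1}$ for $i\ge1$. Then $\mu^w_0=\mu_0$.

Let $i\ge1$ and condition on the view. Let $\pi$ be the distribution of the inserted pattern, and let $q_t\le\lambda$ be the probabilities in Proposition 5(5). Then
$$\sum_x\frac{\pi(x)^2}{\nu(x)}=m\prod_t\left(\frac{pq_t^2}{\lambda}+\frac{(1-q_t)^2}{1-\lambda}\right)\le m\big(1+(p+2)\lambda\big)^L\le\Lambda.$$
The density of the list $(x_1,\dots,x_{M+1})$ with respect to $\nu^{M+1}$ equals
$$\frac1{M+1}\sum_k\frac{\pi(x_k)}{\nu(x_k)}.$$
Under $\nu^{M+1}$ it has mean $1$ and variance at most $\Lambda/(M+1)\le\eta^2$. So the conditional total variation distance is at most $\eta$. Now average over views. ∎

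**Definition 5.** *Let $o_i(v)\in\mathbb Z_m$ be the total weight of those patterns in the list of attribute $i$ that $v$ matches. The state of attribute $i$ accepts $v$ if it does not flag $v$ and $o_i(v)\ne i$. An outcome of the experiment for $w$ is good if no attribute flags $w$ and $o_0(w)\ne0$.*

**Proposition 8.** *An outcome is good with probability at least $1-1/m-2\eta$. In a good outcome, $w$ is the only decision accepted by all $m$ states.*

*Proof.* The vector $w$ matches a given decoy with probability at least $(1-\lambda)^L\ge e^{-16\sigma}$. So it matches some decoy with probability at least $1-\eta$. Conditionally on this event, $o_0(w)$ is uniform in $\mathbb Z_m$. Together with Proposition 6, this proves the first claim.

Consider a good outcome. The vector $w$ matches every inserted pattern, so $o_i(w)=o_0(w)+i\ne i$ for all $i$. Hence all states accept $w$.

Let $v\ne w$. If $v$ is flagged, it is not accepted. Otherwise, by Proposition 6, it matches no inserted pattern. Then $o_i(v)=o_0(v)$ for all $i$, and attribute $i=o_0(v)$ does not accept $v$. ∎

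## 5 Construction of Decision Systems

We now replace probabilities by numbers of objects.

*Proof of Theorem 1.* An outcome $\omega$ consists of $y_0$, the variables $Z_t,F_t$, the decoys and the insertion positions. Its probability does not depend on $w$.

Let $\Omega$ be the set of outcomes in which $\sum_tZ_t\le2L$ and the decoys specify at most $\sqrt L$ entries in total. Each $Z_t$ has mean $1$ and variance $2$, and the expected number of specified entries is less than $8\sigma M$. Hence $\Pr(\Omega)\ge1-\eta$ for large $\ell$.

There are at most $\binom{3L}{L}\le8^L$ choices of the $Z_t$, and $2^L$ choices of the $F_t$. The decoys and positions can be chosen in $2^{o(L)}$ ways. So, for large $\ell$,
$$|\Omega|\le N_0:=p^\ell17^L.$$
Given a large $n$, let $\ell$ be the largest integer with $N_0\le\eta n$.

*Values.* For every state $x$ of attribute $i$, create $\lfloor n\mu_i(x)\rfloor$ values of $a_i$ labeled by $x$. Each attribute gets at most $n$ values.

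*Objects.* Form a list of *requests* by repeating every $\omega\in\Omega$ exactly $\lfloor n\Pr(\omega)\rfloor$ times. Fix $w\in W$. Each request now determines $m$ states. By Proposition 8, the number of requests with a good outcome is at least
$$n(1-1/m-3\eta)-N_0\ge n(1-1/m-4\eta).$$

For each $i$ and each state $x$, pair the requests having state $x$ with distinct values of $a_i$ labeled by $x$, as far as possible. At most $n\mu^w_i(x)$ requests have state $x$, and at most $N_0$ states occur. By Proposition 7, at most $\eta n+N_0\le2\eta n$ requests stay unpaired for attribute $i$.

Every good request that is paired for all attributes becomes an object with these $m$ values and decision $w$. The class of $w$ has at least
$$n\big(1-1/m-(2m+4)\eta\big)$$
objects, and any two of them differ on every attribute. For small $\eta$, this is condition 1 of Definition 1.

*Intersections.* Let $v\in\bigcap_i\partial_{a_i}(u)$. For each $i$, the value $a_i(u)$ is used by an object with decision $v$. That object comes from a good outcome, so the label of $a_i(u)$ accepts $v$. Since $u$ also comes from a good outcome, Proposition 8 gives $v=d(u)$. This is condition 2.

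*Number of decisions.* We have $\log n=\ell\log(17^{m-1}p)+O(1)$ and $\log|W|\ge(m-1)\ell\log(p/6)-O(\log\ell)$. Therefore
$$\liminf_{n\to\infty}\frac{\log K_m(n,c)}{\log n}\ge(m-1)\,\frac{\log(p/6)}{\log(17^{m-1}p)}.$$
This holds for every $p\ge7$, and the right side tends to $m-1$ as $p\to\infty$. Proposition 2 gives the matching upper bound. ∎

In Section 7 we will need to list a single decision class quickly.

**Proposition 9.** *Fix $m,\eta,p$. In time $n^{O(1)}$ one can construct the above system, together with a Boolean circuit of size $n\log^{O(1)}n$ which tests whether $w\in W$ and, if so, lists the objects with decision $w$.*

*Proof.* Since $L=O(\log n)$, the choices in Proposition 3 take polynomial time. Membership in $W$ amounts to three equations. The list of requests is built by enumerating $\Omega$. The lists of values are built coordinate by coordinate, discarding partial states of probability below $1/n$. These lists have at most $n$ entries each, do not depend on $w$, and are wired into the circuit.

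Given $w$, the states of a request and its goodness take $\log^{O(1)}n$ gates to compute. To pair requests with values, sort both lists by state and number the entries of each state in one scan. Then sort the union of the two lists by state and number, so that partners become adjacent. Sorting networks perform these steps, and collect the results by request, with $n\log^{O(1)}n$ gates. ∎

## 6 Reducts in Data Streams

A family of nonempty subsets of an $N$-element set can be written as a decision system with $N$ binary attributes, as in the hardness proof of [1]. Each subset gives an object with decision $0$, described by its characteristic vector. One more object has only zeros and decision $1$. The decision superreducts are then exactly the hitting sets of the family. So the next two theorems also apply to the search for small decision reducts.

If all sets have size at most $m$, the whole family fits in $O(N^m)$ bits. We show that a good approximation needs almost as much memory. The argument follows the one used for graphs in [6].

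**Theorem 2.** *Fix $m\ge3$ and $1\le\alpha<2-1/m$. Consider a randomized algorithm that makes one pass over a stream of sets of size at most $m$ over $N$ elements. Suppose that, on every input and with probability at least $2/3$, it solves a fixed one of the following tasks:*

1. *output a hitting set of size at most $\alpha$ times the minimum;*
2. *output pairwise disjoint input sets, numbering at least $1/\alpha$ times the maximum.*

*Then the algorithm uses at least $N^{m-o(1)}$ bits of memory.*

*Proof.* Let $n=\lfloor N/m^2\rfloor$. Take an $(m,n,c)$-system with $K=n^{m-1-o(1)}$ classes of exactly $r=\lceil cn\rceil$ objects each. We regard its objects as $m$-element sets over $mn$ elements. Each class leaves $b=m(n-r)$ elements uncovered.

As $c$ approaches $1-1/m$, the ratios $r/n$ and $b/n$ approach $1-1/m$ and $1$. We can therefore fix $c<1-1/m$ and $\tau>0$ so that, for large $n$,
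$$r+b-\alpha(b+2\tau r)\ge\tau r,\qquad\frac{b+r-2\tau r}{\alpha}-b\ge\tau r.\tag{1}$$
Mark each object independently with probability $\tau$, and choose a uniform decision $w$. With probability $1-o(1)$, the class of $w$ has at most $2\tau r$ marked objects. Assume this in the next two paragraphs.

For task 1, stream the marked objects, and then the singletons of the $b$ elements not covered by class $w$. These singletons hit all objects of other classes. So the optimum is at most $b+2\tau r$. By (1), a correct output misses at least $\tau r$ objects of class $w$. They must be unmarked.

For task 2, stream the unmarked objects. Then, for each of the $b$ uncovered elements, add a set consisting of that element and $m-1$ new ones. The optimum is at least $b+r-2\tau r$. Every input set outside class $w$ contains one of the $b$ elements. By (1), a correct output contains at least $\tau r$ objects of class $w$. They are again unmarked.

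In both cases, the output names at least $\tau r$ unmarked objects of class $w$ with probability at least $0.6$. Fix the random bits of the algorithm so that this remains true. With probability at least $0.4$ over the marking, it then holds for at least $K/3$ decisions $w$.

Suppose that the memory has $H$ bits. The named objects are determined by $w$ and by the contents of the memory after the first part of the stream. A union bound over these contents and over sets of decisions gives
$$0.4\le2^{H+K}(1-\tau)^{\tau rK/3}.$$
Hence $H=\Omega(rK)=N^{m-o(1)}$. ∎

## 7 Compression Problem

Now suppose that the whole family is available, but time is limited. In an *oracle communication protocol* [13], a deterministic polynomial-time player holds the input and talks to a computationally unbounded player. The *cost* is the number of bits sent by the first player. Polynomial-time compression is a special case.

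Dell and van Melkebeek [13] proved that the exact hitting set problem, for sets of size at most $m$, has no protocol of cost $O(N^{m-\varepsilon})$ unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$. Fomin et al. [14] showed that randomized protocols can be much cheaper if a ratio slightly below $m$ is allowed. We show that the exponent $m$ survives a fixed loss of accuracy.

**Theorem 3.** *For every $m\ge3$ there is $\gamma>0$ with the following property. Assume $\mathrm{coNP}\not\subseteq\mathrm{NP/poly}$, and let $0<\varepsilon<1$. Given an integer $k$ and a family of sets of size at most $m$ over $N$ elements, no protocol of cost $O(N^{m-\varepsilon})$ distinguishes a minimum hitting set of size at most $k$ from one of size greater than $(1+\gamma)k$.*

In particular, under the same assumption, this problem has no deterministic $(1+\gamma)$-approximate kernel of size $O(k^{m-\varepsilon})$. The proof uses three published results.

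**(A)** [13, Complementary Witness Lemma] Let $t(s)$ be polynomially bounded. Suppose that a protocol of cost $O(t(s)\log t(s))$ decides whether at least one of at most $t(s)$ formulas of length at most $s$ is satisfiable. Then $\mathrm{coNP}\subseteq\mathrm{NP/poly}$.

**(B)** [15] There is $\beta>0$ such that, for all large $h$, some binary code of length $h$ has $\lfloor\beta h\rfloor$ message bits and distance at least $\beta h$. It has an encoding circuit of size $O(h)$, constructible in polynomial time.

**(C)** [16, Sect. 9], building on [17]. There are $\kappa>0$ and a finite alphabet $\Sigma\supseteq\{0,1\}$ with the following property. A circuit $\Phi$ of size $T$ can be turned in polynomial time into at most $T\log^{O(1)}T$ constraints. Each constraint involves two variables, which are inputs of $\Phi$ or auxiliary variables over $\Sigma$. Every accepted input extends to an assignment satisfying all constraints. If an input differs from every accepted input in at least a fraction $\delta$ of positions, then each of its extensions violates at least a fraction $\kappa\delta$ of the constraints.

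*Proof of Theorem 3.* Let $s$ be large and put $n=s^C$, where $C$ is a large integer depending on $\varepsilon$. Take the $(m,n,1/2)$-system from Section 5, with $p$ so large that $|W|\ge n^{m-1-\varepsilon/4}$. Put $h=\lfloor n/4\rfloor$. Denote the first $2h$ objects of class $w$, as listed in Proposition 9, by $u(w,j,b)$ for $1\le j\le h$ and $b\in\{0,1\}$.

*Storing formulas.* Write every formula of length at most $s$ with exactly $2s$ bits. A message of the code (B) then holds $\lfloor\beta h/(2s)\rfloor$ formulas. We assign one message to each decision. In this way we store
$$t(s)=|W|\,\lfloor\beta h/(2s)\rfloor\ge n^{m-\varepsilon/2}$$
formulas, filling unused places with unsatisfiable ones. Let $E_w$ be the codeword of the message assigned to $w$. We call the objects $u(w,j,E_w[j])$ *active*.

*The circuit.* The inputs of $\Phi$ are a bit $z_x$ for each of the $mn$ attribute values $x$, a vector $w$, a message, and a truth assignment together with the position of a formula in that message. Let $E$ be the codeword of the input message. The circuit accepts if:

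- $w\in W$;
- the indicated formula is satisfied by the given assignment;
- $z_x=0$ holds exactly for the values $x$ of the objects $u(w,j,1-E[j])$, $1\le j\le h$.

There are at most $(m+3)n$ inputs. By Proposition 9 and one more use of sorting, $\Phi$ has size $n\log^{O(1)}n$.

Call an input *covering* if every active object has a value $x$ with $z_x=1$.

Suppose that a formula stored at $w$ is satisfiable. Then $\Phi$ accepts an input containing $w$ and its true message. This input is covering. Indeed, active objects of class $w$ avoid the zeros because the class is a matching. Objects of other classes cannot consist of zeros only, because the matching is induced.

Suppose that no stored formula is satisfiable. Every accepted input then contains a message different from the true message of its vector $w$. Hence $E[j]\ne E_w[j]$ for at least $\beta h$ indices $j$. For each of them, the active object $u(w,j,E_w[j])$ consists of zeros only. These objects are disjoint. So every covering input differs from every accepted input in at least a fraction $\delta=\beta/(5m+15)$ of positions.

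*The family.* Apply (C) to $\Phi$, and let $Q$ be the number of constraints. As in [18], our elements are pairs consisting of a constraint and a satisfying assignment to its two variables. Their number $N$ is at most $|\Sigma|^2Q=n\log^{O(1)}n$. The family contains:

- every pair of elements that assign different values to some variable;
- for every active object with values $x_0,\dots,x_{m-1}$, every set $\{f_0,\dots,f_{m-1}\}$ of elements, not necessarily distinct, in which $f_i$ assigns $0$ to $z_{x_i}$.

Put $k=N-Q$. If some formula is satisfiable, extend an accepted covering input so that all constraints hold. The complement of the $Q$ corresponding elements is a hitting set of size $k$.

Conversely, the complement of any hitting set is a consistent collection of local assignments, with at most one for each constraint. Extend it by assigning $1$ to all remaining variables. The sets of the second kind guarantee that the resulting input is covering. If no formula is satisfiable, the collection therefore has at most $(1-\kappa\delta)Q$ elements. Every hitting set then has size at least
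$$k+\kappa\delta Q>(1+\gamma)k,\qquad\text{where }\gamma=\kappa\delta/|\Sigma|^2.$$
The constant $\gamma$ depends only on $m$.

The reduction runs in polynomial time. A protocol of cost $O(N^{m-\varepsilon})=O(n^{m-\varepsilon/2})=O(t(s))$ would thus satisfy the hypothesis of (A). ∎

## 8 Conclusions and Future Directions

We showed that intersections of generalized decisions can be nearly as powerful as counting allows. For $m\ge3$, attributes that are each within a constant factor of blind guessing can identify $n^{m-1-o(1)}$ decisions exactly. This holds at every fixed density below $1-1/m$ and fails at every density above it. In particular, small values of $g_\partial$ for the members of an ensemble say very little about the quality of the ensemble. The same construction gives the optimal exponent in lower bounds for streaming and compressing approximate hitting sets and reducts.

Our proof does not cover two attributes, since Proposition 4 has no analogue for two variables. It also leaves open the density $c=1-1/m$ itself and the true size of the $o(1)$ term. Finally, the constants in the construction are very large, and it would be useful to know how early the effect appears in decision systems of moderate size.

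## References

1. Ślęzak, D.: On generalized decision functions: reducts, networks and ensembles. In: RSFDGrC 2015. LNAI, vol. 9437, pp. 13–23. Springer (2015)
2. Ślęzak, D.: Decomposition and synthesis of decision tables with respect to generalized decision functions. In: Pal, S.K., Skowron, A. (eds.) Rough Fuzzy Hybridization, pp. 110–135. Springer, Singapore (1999)
3. Ruzsa, I.Z., Szemerédi, E.: Triple systems with no six points carrying three triangles. Colloq. Math. Soc. János Bolyai **18**, 939–945 (1978)
4. Fox, J., Huang, H., Sudakov, B.: On graphs decomposable into induced matchings of linear sizes. Bull. London Math. Soc. **49**(1), 45–57 (2017)
5. Fischer, E., Lehman, E., Newman, I., Raskhodnikova, S., Rubinfeld, R., Samorodnitsky, A.: Monotonicity testing over general poset domains. In: STOC 2002, pp. 474–483 (2002)
6. Goel, A., Kapralov, M., Khanna, S.: On the communication and streaming complexity of maximum bipartite matching. In: SODA 2012, pp. 468–485 (2012)
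7. Assadi, S., Khanna, S., Li, Y.: On estimating maximum matching size in graph streams. In: SODA 2017. arXiv:1701.04364
8. Alon, N., Moitra, A., Sudakov, B.: Nearly complete graphs decomposable into large induced matchings and their applications. J. Eur. Math. Soc. **15**(5), 1575–1596 (2013)
9. Behrend, F.A.: On sets of integers which contain no three terms in arithmetical progression. Proc. Natl. Acad. Sci. USA **32**, 331–332 (1946)
10. Puccetti, G., Rigo, P., Wang, B., Wang, R.: Centers of probability measures without the mean. arXiv:1704.02660 (2017)
11. Balle, B., Bell, J., Gascón, A., Nissim, K.: The privacy blanket of the shuffle model. In: CRYPTO 2019, pp. 638–667 (2019)
12. Gilboa, N., Ishai, Y.: Distributed point functions and their applications. In: EUROCRYPT 2014, pp. 640–658 (2014)
13. Dell, H., van Melkebeek, D.: Satisfiability allows no nontrivial sparsification unless the polynomial-time hierarchy collapses. J. ACM **61**(4), Article 23 (2014)
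14. Fomin, F.V., Le, T.-N., Lokshtanov, D., Saurabh, S., Thomassé, S., Zehavi, M.: Lossy kernelization for (implicit) hitting set problems. arXiv:2308.05974 (2023)
15. Spielman, D.A.: Linear-time encodable and decodable error-correcting codes. IEEE Trans. Inf. Theory **42**(6), 1723–1731 (1996)
16. Dinur, I.: The PCP theorem by gap amplification. J. ACM **54**(3), Article 12 (2007)
17. Ben-Sasson, E., Sudan, M.: Short PCPs with polylog query complexity. SIAM J. Comput. **38**(2), 551–607 (2008)
18. Feige, U., Goldwasser, S., Lovász, L., Safra, S., Szegedy, M.: Interactive proofs and the hardness of approximating cliques. J. ACM **43**(2), 268–292 (1996)
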